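\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Local}{\mbox{\normalfont\scshape Local}}

\title{Solving the Generalized Survivable Network Design LP\\
Exactly in Deterministic Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{$f$-connectivity} problem asks for the cheapest way to install integer capacities on the edges of an undirected graph so that every cut $S$ receives capacity at least $f(S)$. When $f$ is \emph{proper}, a case that includes generalized survivable network design, Feldmann, K\"onemann, Pashkovich and Sanit\`a gave a strongly polynomial FPTAS for the LP relaxation. They deduced a $(2+\varepsilon)$-approximation that is strongly polynomial if rounding counts as an arithmetic operation.

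We solve the relaxation \emph{exactly} in deterministic strongly polynomial time, for every proper function given by an evaluation oracle and for arbitrary bounds on the variables. The algorithm does not need the Ellipsoid method. It rests on the fact that the feasible region, which in general has no compact formulation, does have one above any almost feasible point. We also obtain a strongly polynomial $2$-approximation that needs no rounding operation. A second argument extends exact solvability to all skew-supermodular functions for which a most violated cut can be found. We show that for general covering LPs no deterministic algorithm can achieve this from such an oracle.
\end{abstract}

\section{Introduction}

In \emph{network design} one buys capacity on the edges of a graph so as to meet given connectivity requirements at minimum cost. We consider an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, unit costs $c\in\Q_+^E$, upper bounds $u\in(\N\cup\{\infty\})^E$, and a \emph{cut-requirement function} $f:2^V\to\N$. With $\delta(S)$ denoting the set of edges that have exactly one end in $S$, the \emph{$f$-connectivity problem} is
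\begin{equation}\label{eq:ip}\tag{IP}
\min\{c\cdot x \;:\; x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\quad 0\le x\le u,\quad x\text{ integer}\}.
\end{equation}

Except in Section~\ref{sec:skew}, the function $f$ is given by an evaluation oracle and is \emph{proper}. This means that $f(V)=0$, that $f(S)=f(V\setminus S)$ for all $S$ (\emph{symmetry}), and that $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$ (\emph{maximality}). The best known example comes from \emph{pairwise} requirements $r$, where $f(S)=\max_{a\in S,\,b\notin S}r(a,b)$. Other examples model $T$-joins and point-to-point connection problems~\cite{GW95}. Every proper function is \emph{skew-supermodular}~\cite{GGPSTW}, that is, all $A,B\subseteq V$ satisfy
\[
f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A\setminus B)+f(B\setminus A)\}.
\]

For skew-supermodular functions, Jain's iterative rounding algorithm~\cite{Jain} is a $2$-approximation. It solves a sequence of linear programs of the form
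\begin{equation}\label{eq:lp}\tag{LP}
\min\{c\cdot x:x\in P(\ell,u)\},\qquad
P(\ell,u):=\{x:\ x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\ \ \ell\le x\le u\},
\end{equation}
where the bounds $0\le\ell\le u$ record the decisions already made. In \eqref{eq:lp} we allow rational bounds.

Feldmann, K\"onemann, Pashkovich and Sanit\`a~\cite[Theorem~1]{FKPS} showed that, for proper $f$, the residual programs in Jain's algorithm can be approximated within $1+\varepsilon$ in strongly polynomial time. In their program a vector $z$ has been bought and a set $I$ of edges is frozen. After a translation by $z$, this is \eqref{eq:lp} with $\ell=z$, with $u=z$ on $I$, and with $u=\infty$ elsewhere. Our main result removes the error $\varepsilon$.

\begin{theorem}\label{thm:main}
For every proper function $f$, an optimal solution of \eqref{eq:lp} can be found, or infeasibility detected, by a deterministic strongly polynomial algorithm.\footnote{The number of additions, subtractions, multiplications, divisions, comparisons and oracle calls is polynomial in $n$ and $m$. The length of every number computed is polynomial in $n$, $m$ and the largest length of an input number or a value of $f$. Rounding to an integer is not among the permitted operations.} The algorithm reduces \eqref{eq:lp} to $O(mn^2\log(mn))$ explicit linear programs of polynomial size whose constraint matrices have entries in $\{0,\pm1\}$.
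\end{theorem}

Explicit programs of this kind are covered by Tardos' theorem~\cite{Ta86}: an optimal basic solution can be found in strongly polynomial time, for any right-hand side and objective. Her algorithm can be built on an interior point method, so Theorem~\ref{thm:main}, like the result of~\cite{FKPS}, avoids the Ellipsoid method. Unlike that result it does use an LP solver. Its running time is a polynomial of high degree, and we claim no speed-up for fixed $\varepsilon$.

Two cases of exact strongly polynomial solvability were known. For pairwise requirements, \eqref{eq:lp} has a compact flow formulation to which Tardos' theorem applies~\cite{Jain}. If the values of $f$ have length polynomial in $n$, one can combine the Ellipsoid method with the preprocessing of Frank and Tardos~\cite{FT87,GLS88}. Neither argument covers all proper functions. Their values can be arbitrarily large, and a compact formulation need not exist. Indeed, for $f(S)=|S|\bmod 2$ on a complete graph of even order, the perfect matching polytope is a face of the feasible region, and it has exponential extension complexity~\cite{Ro17}.

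We get around this obstacle by working locally. Call a vector $g\ge0$ \emph{almost feasible} if
\[
g(\delta(S))\ge\tfrac{9}{10}f(S)\qquad\text{for all }S\subseteq V.
\]
We prove that for such a vector, $P(g,u)$ is described by $O(n^3)$ flow conditions, which can be found efficiently. Given a feasible $x$, we can therefore optimize over all feasible points above $\frac9{10}x$, and this closes a tenth of the gap to the optimum. A suitable choice of starting points turns this linear convergence into exact termination after at most $n$ phases.

We also improve the consequence for \eqref{eq:ip} drawn in~\cite[Corollary~1]{FKPS}, which has ratio $2+\varepsilon$ and treats rounding as an arithmetic operation.

\begin{crl}\label{crl:main}
For proper $f$, there is a deterministic strongly polynomial $2$-approximation algorithm for \eqref{eq:ip}. It uses no rounding operation.
\end{crl}

If the Ellipsoid method is allowed, exact solvability extends to the whole class of functions treated by Jain. A \emph{most violated cut oracle} receives $x\in\Q^E_+$ and returns a set $S$ maximizing $f(S)-x(\delta(S))$, together with $f(S)$.

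\begin{theorem}\label{thm:skew}
Let $f:2^V\to\Q$ be skew-supermodular with $f(\emptyset)=f(V)=0$, and given by a most violated cut oracle. Then \eqref{eq:lp} can be solved exactly by a deterministic strongly polynomial algorithm.
\end{theorem}

The structure of $f$ is essential here. For general covering programs with a $0/1$ matrix, a deterministic algorithm needs exponentially many calls to an oracle for the most violated constraint (Claim~\ref{cl:lower}).

\paragraph*{Further related work}

The scheme in~\cite{FKPS} uses the multiplicative weights method of Garg and K\"onemann~\cite{GK07}. For uniform requirements this method has since been implemented in nearly linear time, by Chekuri and Quanrud~\cite{CQ17} and, with upper bounds, by Chalermsook et al.~\cite{CHNSSY}. These algorithms are approximate. Tardos' framework has been refined in~\cite{DNV20}, and further classes of explicit programs are solved in strongly polynomial time in~\cite{DKNOV}. In the oracle model, Dadush, V\'egh and Zambelli~\cite{DVZ} find exact solutions with a number of calls that is independent of the objective. Their bound involves a condition number that depends on the right-hand side, which in our setting is $f$.

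For perfect matchings, reductions to a polynomial number of small linear programs were given by Barahona~\cite{Ba93} and by Chandrasekaran, V\'egh and Vempala~\cite{CVV16}. Theorem~\ref{thm:main} provides such a reduction for all proper functions.

Several of our tools are borrowed. Gomory--Hu trees were applied to proper functions by Gabow, Goemans and Williamson~\cite{GGW}. Drawing exact conclusions from proximity bounds goes back to Tardos~\cite{Ta86}, and replacing an objective by a short equivalent one to Frank and Tardos~\cite{FT87}. Lemma~\ref{lem:count} is a simple relative of known results on near-minimum cuts and Steiner cuts~\cite{Be95,DV94,NNI97}. Lemma~\ref{lem:scales} adapts an argument of Goemans, Gupta and Jaillet~\cite{GGJ17} for submodular functions. Lemma~\ref{lem:cone} follows one branch of the classical stellar subdivision of a cone; see~\cite{BvT17} for subdivisions by short vectors.

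\paragraph*{Organization}

Section~\ref{sec:rounding} shows how to pass from a fractional to an integral solution. Section~\ref{sec:box} reduces \eqref{eq:lp} to optimization above almost feasible points, and Section~\ref{sec:local} solves that problem. Section~\ref{sec:skew} treats skew-supermodular functions and gives the lower bound. The proofs of the results stated above are assembled in Section~\ref{sec:end}.

\section{Iterative rounding by arithmetic operations}\label{sec:rounding}

We begin with some facts used throughout. By maximality, the largest value of $f$ is $f_{\max}=\max_v f(\{v\})$. Since $c\ge0$, an infinite bound $u(e)$ can be replaced by $\max\{\ell(e),f_{\max}\}$, so we assume that $u$ is finite. Note that $P(\ell,u)$ is non-empty if and only if it contains $u$.

For an edge $e$ of a tree $T$ on $V$, the two components of $T-e$ are the \emph{shores} of $e$, and $S_e$ denotes either of them. We call $T$ a \emph{Gomory--Hu tree} for $x\in\R_+^E$ if, for every tree edge $e=ab$, the set $S_e$ is a minimum $a$-$b$ cut under the capacities $x$. The \emph{weight} of $e$ is then $x(\delta(S_e))$. Such a tree can be found with $n-1$ minimum cut computations~\cite{GH61}.

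\begin{lemma}[\cite{GGW}]\label{lem:tree}
Let $T$ be a Gomory--Hu tree for $x$, and let $\emptyset\ne S\subsetneq V$. Some tree edge $e$ with exactly one end in $S$ satisfies $f(S_e)\ge f(S)$ and $x(\delta(S_e))\le x(\delta(S))$.
\end{lemma}
\begin{proof}
By maximality, some component $Y$ of $T[S]$ has $f(Y)\ge f(S)$. The set $V\setminus Y$ is a disjoint union of shores of the tree edges leaving $Y$, so one of these edges has $f(S_e)\ge f(V\setminus Y)=f(Y)$. The set $S$ separates the ends of $e$, which gives the second inequality.
\end{proof}

Thus, for any $\theta>0$, one Gomory--Hu tree suffices to maximize $\theta f(S)-x(\delta(S))$ over $S$. In particular we can test feasibility, and we assume from now on that the instance is feasible.

Jain's algorithm cannot be run as it stands in our model. On a triangle with unit costs and all requirements equal to $k$, the LP optimum is $k/2$ on every edge. A bounded number of arithmetic operations cannot produce $\lceil k/2\rceil$, since for large $k$ their result is a fixed rational function of $k$.

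Call a number or vector \emph{short} if its encoding length is polynomial in $n$ and $m$. Short numbers can be rounded by binary search. Hence any polynomial-time algorithm with short input can be simulated in strongly polynomial time. We will write the given instance as an integer combination of short instances.

\begin{lemma}\label{lem:cone}
Let $k\le n+m$, let $v_1,\dots,v_k\in\Z^k$ be short and linearly independent, and let $p$ be an arbitrary integer vector in the cone they generate. In strongly polynomial time we can find short integer vectors $b_1,\dots,b_k$ in this cone and integers $L_1,\dots,L_k\ge0$ with $p=\sum_jL_jb_j$.
\end{lemma}
\begin{proof}
Let $M$ be the matrix with columns $v_i$, and let $\lambda=M^{-1}p\ge0$. If $|\det M|=1$, then $\lambda$ is integral and we are done. Otherwise $M^{-1}$ has a non-integral column $\pi$. Let $q\ge2$ be the least common denominator of its entries, and let $\pi^h$ be the vector of fractional parts of $h\pi$. For $1\le h\le q-1$, the vector $\pi^h$ is non-zero and $M\pi^h$ is integral.

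Call a pair $(h,i)$ \emph{bad} if $\pi^h_i>1-\frac1{2k}$. As $h$ ranges over $0,\dots,q-1$, the entry $\pi^h_i$ takes each of the values $0,\frac1{q_i},\dots,\frac{q_i-1}{q_i}$ equally often, where $q_i$ is the denominator of $\pi_i$. So each $i$ lies in fewer than $q/(2k)$ bad pairs, and there are fewer than $q/2\le q-1$ bad pairs in all. The interval $\{1,\dots,q-1\}$ thus has more elements than bad pairs. We bisect it repeatedly, keeping a half with the same property, and arrive at an $h$ that lies in no bad pair. To count the bad pairs of an interval, we count for each $i$ the integer points $(h,j)$ with $h$ in the interval and $1-\frac1{2k}<h\pi_i-j<1$. Integer points in a rational polygon can be counted in polynomial time~\cite{Ba94}.

Now choose $i$ minimizing $\lambda_i/\pi_i^h$ among the indices with $\pi^h_i>0$, and replace $v_i$ by $M\pi^h$. The new cone lies in the old one, and by the choice of $i$ it contains $p$. The determinant is multiplied by $\pi_i^h\in(0,1-\frac1{2k}]$, and the largest absolute value of an entry grows by a factor of at most $k$. After at most $2k\ln|\det M|$ such steps the determinant is $\pm1$, and all generators have remained short. The vector $p$ is used only to compute $\lambda$ and to choose $i$, neither of which involves rounding.
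\end{proof}

\begin{claim}\label{cl:round}
Let $u$ be integral. Given $x\in P(0,u)$, we can find an integral $y\in P(0,u)$ with $c\cdot y\le 2\,c\cdot x$ in strongly polynomial time.
\end{claim}
\begin{proof}
Let $T$ be a Gomory--Hu tree for $x$, and put $r(e):=f(S_e)$ for each of its edges. For a non-negative vector $p'=(r',u')$, let $F(p')$ be the set of vectors $0\le y\le u'$ that support an $a$-$b$ flow of value $r'(ab)$ for each tree edge $ab$ separately. Let $p=(r,u)$. Then $x\in F(p)$, and $F(p)\subseteq P(0,u)$ by Lemma~\ref{lem:tree}.

With flow and slack variables, $F(p')$ is a projection of $\{\xi\ge0:A\xi=Dp'\}$. Here $A$ and $D$ are $\{0,\pm1\}$-matrices of polynomial size, and $A$ has full row rank. Use Tardos' algorithm to find a basis $B$ whose basic solution is optimal for $p$, and consider the pointed cone
\[
\mathcal C:=\{p'\ge0:\ A_B^{-1}Dp'\ge0\}.
\]
For $p'\in\mathcal C$, the basis $B$ gives a point of $F(p')$. Its cost $\varphi(p')$ is linear in $p'$, and $\varphi(p)\le c\cdot x$.

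The inequalities defining $\mathcal C$ are short, so its extreme rays have short integer generators. Write $p$ as a non-negative combination of linearly independent generators by the usual procedure: pick an extreme ray of the smallest face containing $p$, subtract its largest possible multiple, and repeat. Complete these generators to a basis with unit vectors, and apply Lemma~\ref{lem:cone} to get $p=\sum_jL_jb_j$. The coefficients of $p$ on the added unit vectors are zero, so the same holds for every $b_j$ with $L_j>0$. These $b_j$ therefore lie in $\mathcal C$.

For each such $b_j$ we find an integral $y_j\in F(b_j)$ with $c\cdot y_j\le2\varphi(b_j)$. To do so, buy the integer part of the basic solution, and run Jain's algorithm~\cite{Jain} on the residual requirements, with a $0/1$ variable for each edge of fractional value. It returns a solution of cost at most twice the residual LP optimum. Its linear programs have compact flow formulations and are solved by Tardos' algorithm, and only short numbers are rounded.

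The cut conditions and bounds that describe $F(p')$ are linear in $(y,p')$. Hence $y:=\sum_jL_jy_j$ lies in $F(p)$, and $c\cdot y\le2\sum_jL_j\varphi(b_j)=2\varphi(p)$.
\end{proof}

\section{Box shrinking method}\label{sec:box}

In this section we assume a subroutine $\Local(g,u)$ that minimizes $c$ over a non-empty polytope $P(g,u)$ whenever $g$ is almost feasible. Section~\ref{sec:local} implements it. Algorithm~\ref{alg:box} uses the subroutine to shrink a box $[\ell,u]$ that always contains an optimal solution. Minima and maxima of vectors are taken coordinatewise, and $\|\cdot\|$ is the maximum norm. We set
\[
\kappa:=(2n)!,\qquad C:=m!\,\kappa^m,
\]
and let $R=O(mn\log(mn))$ be the least integer with $(9/10)^R\,m^2\,m!\,C^2\le1/(40m^2)$.

\begin{algorithm}
\caption{An exact algorithm for \eqref{eq:lp}.}\label{alg:box}
\begin{algorithmic}[1]
\Loop
\State $t\gets\max_{S\subseteq V}\{\frac9{10}f(S)-\ell(\delta(S))\}$ \Comment{$t\ge0$, as $S=\emptyset$ is allowed}\label{st:t}
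\State $x\gets\Local(\min\{u,\ell+t\one\},u)$\label{st:jump}
\If{$t=0$} \Return $x$ \EndIf
\For{$i=1,\dots,R$}
\State $x\gets\Local(\max\{\ell,\frac9{10}x\},u)$\label{st:shrink}
\EndFor
\State $\rho\gets t/(40m^2)$,\quad $\ell\gets\max\{\ell,x-\rho\one\}$,\quad $u\gets\min\{u,x+\rho\one\}$\label{st:box}
\EndLoop
\end{algorithmic}
\end{algorithm}

The analysis uses the following sensitivity theorem of Cook, Gerards, Schrijver and Tardos.

\begin{lemma}[\cite{CGST}]\label{lem:sens}
Let $A$ be an integer matrix with $m$ columns whose subdeterminants have absolute value at most $\Delta$. Suppose that $\min\{w\cdot x:Ax\ge b\}$ and $\min\{w\cdot x:Ax\ge b'\}$ are both finite. Then every optimal solution of the first program is within distance $m\Delta\|b-b'\|$ of an optimal solution of the second.
\end{lemma}

The entries of $c$ may differ by arbitrary factors, so a small gap in cost does not imply a small distance to the optimum. We therefore measure progress with another objective, which the algorithm never has to compute.

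\begin{lemma}\label{lem:cost}
There is a vector $\bar c\in\Z^E$ with $\|\bar c\|\le C$ such that the following hold for every non-empty polytope $P=P(\ell,u)$ with $\ell\ge0$.
\begin{enumerate}
\item[(a)] The vectors $c$ and $\bar c$ have the same minimizers over $P$.
\item[(b)] Every $x\in P$ is within distance $m\cdot m!\,C\,(\bar c\cdot x-\min_{y\in P}\bar c\cdot y)$ of such a minimizer.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal D:=\{v\in\Z^E:\|v\|\le\kappa\}$. We first show that every one-dimensional face of $P$ is parallel to a non-zero vector of $\mathcal D$. Let $x$ lie in the relative interior of such a face, and let $E_0:=\{e:\ell(e)<x(e)<u(e)\}$. The incidence vectors of the cuts that are tight at $x$, restricted to $E_0$, have rank $|E_0|-1$. Jain's uncrossing lemma~\cite{Jain} states that, for skew-supermodular $f$ and on the support of a feasible $x$, the tight cuts are spanned by those of a laminar family. The set $E_0$ lies in this support, so the rank is less than $2n$. By Cramer's rule, the face has a direction in $\mathcal D$.

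Next consider the following system in $w$: for each $v\in\mathcal D$, require $w\cdot v\ge1$ if $c\cdot v>0$, and $w\cdot v=0$ if $c\cdot v=0$. A multiple of $c$ satisfies it. The system has rank $m$, so its solution set has a vertex. Scaling this vertex by the absolute value of the determinant of its basis gives an integer vector $\bar c$ with $\|\bar c\|\le C$. For all $v\in\mathcal D$, the products $\bar c\cdot v$ and $c\cdot v$ have the same sign. A vertex of $P$ is optimal if and only if no incident one-dimensional face leads to a smaller value, and (a) follows.

For (b), append the row $-\bar c$ to the constraint matrix of $P$. All subdeterminants of the result are at most $m!\,C$ in absolute value. Apply Lemma~\ref{lem:sens} with the zero objective, where the new row has right-hand side $-\bar c\cdot x$ in the first program and $-\min_{y\in P}\bar c\cdot y$ in the second.
\end{proof}

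We call an iteration of the outer loop a \emph{phase}.

\begin{lemma}\label{lem:box}
All calls to $\Local$ in Algorithm~\ref{alg:box} are legitimate. The algorithm returns an optimal solution of \eqref{eq:lp} after at most $n$ phases.
\end{lemma}
\begin{proof}
Suppose that at the start of a phase the box $[\ell,u]$ contains an optimal solution $x^*$ of the original program. Then $u$ is feasible, and every minimizer over $P(\ell,u)$ is optimal for the original program.

Let $g=\min\{u,\ell+t\one\}$ and $S\subseteq V$. If some $e\in\delta(S)$ has $g(e)=\ell(e)+t$, then $g(\delta(S))\ge\ell(\delta(S))+t\ge\frac9{10}f(S)$. Otherwise $g(\delta(S))=u(\delta(S))\ge f(S)$. So $g$ is almost feasible. If $t=0$, then $g=\ell$ and step~\ref{st:jump} finds an optimal solution.

Assume that $t>0$. The point $\max\{x^*,g\}$ belongs to $P(g,u)$ and is within distance $t$ of $x^*$. By Lemma~\ref{lem:cost}(a), the subroutine also minimizes $\bar c$. Hence after step~\ref{st:jump} we have
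\[
\bar c\cdot(x-x^*)\le mCt.
\]
In step~\ref{st:shrink}, the vector $g=\max\{\ell,\frac9{10}x\}$ is almost feasible because $x$ is feasible. Since $x^*\ge0$, the point $\frac9{10}x+\frac1{10}x^*$ belongs to $P(g,u)$. Each execution of this step therefore multiplies the gap $\bar c\cdot(x-x^*)$ by at most $9/10$. By Lemma~\ref{lem:cost}(b) and the choice of $R$, the final $x$ is within distance $\rho$ of a minimizer over $P(\ell,u)$. So the box formed in step~\ref{st:box} again contains an optimal solution.

It remains to count the phases. Let $W:=\|u-\ell\|$, and call an edge $e$ \emph{heavy} if $\ell(e)\ge10mW$. The boxes are nested, so a heavy edge stays heavy. If $\delta(S)$ contains a heavy edge, then
\[
f(S)\le u(\delta(S))\le\ell(\delta(S))+mW\le\tfrac{11}{10}\ell(\delta(S)),
\]
and hence $\frac9{10}f(S)\le\ell(\delta(S))$. In a phase with $t>0$, the cut $S$ attaining the maximum in step~\ref{st:t} thus contains no heavy edge when the phase begins.

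At the end of that phase, $W\le2\rho=t/(20m^2)$ and $u(\delta(S))\ge f(S)\ge t$. Some edge $e\in\delta(S)$ then satisfies
\[
\ell(e)\ge u(e)-W\ge\frac tm-W\ge\frac t{2m}\ge10mW.
\]
So every phase with $t>0$ reduces the number of connected components of the graph of heavy edges. There are at most $n-1$ such phases.
\end{proof}

\section{The local problem}\label{sec:local}

We now implement $\Local$. Fix an almost feasible vector $g$, write $d(S):=g(\delta(S))$, and let $T$ be a Gomory--Hu tree for $g$. Above $g$, only the cuts with $d(S)<f(S)$ can be violated. There may be exponentially many of them, but we will see that they fall into polynomially many groups, each governed by a single flow.

Consider a tree edge $ab$ of weight $\lambda>0$. Delete from $T$ all edges of weight less than $\frac79\lambda$, and let $K$ be the vertex set of the component that contains $a$ and $b$. Put
\[
\mathcal S:=\{S\subseteq V:\ a\in S,\ b\notin S,\ d(S)<\tfrac{10}9\lambda\}.
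\]
The \emph{trace} of a set $S\in\mathcal S$ is $S\cap K$. The first lemma shows that the trace determines the requirement whenever the requirement matters.

\begin{lemma}\label{lem:trace}
Let $S\in\mathcal S$. If $f(S)\ge\lambda$ or $f(S\cap K)\ge\lambda$, then $f(S)=f(S\cap K)$.
\end{lemma}
\begin{proof}
The set $V\setminus K$ is a disjoint union of shores $A$ of the tree edges leaving $K$, and each has $d(A)<\frac79\lambda$. As $S\cup A$ separates $a$ from $b$, we have $d(S\cup A)\ge\lambda$. Submodularity of $d$ gives
\[
d(S\cap A)\le d(S)+d(A)-d(S\cup A)<\left(\tfrac{10}9+\tfrac79-1\right)\lambda=\tfrac89\lambda.
\]
Since $g$ is almost feasible, $f(S\cap A)\le\frac{10}9d(S\cap A)<\lambda$. By maximality, $f(S\setminus K)<\lambda$.

The sets $S\cap K$, $S\setminus K$ and $V\setminus S$ partition $V$. By symmetry and maximality, the largest of their three $f$-values is attained at least twice. This value is at least $\lambda$, so it is attained by $S\cap K$ and $V\setminus S$.
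\end{proof}

\begin{lemma}\label{lem:count}
The sets in $\mathcal S$ have $O(n^2)$ distinct traces, and these can be listed with $O(n^3)$ minimum cut computations.
\end{lemma}
\begin{proof}
For $S_1,S_2,S_3\subseteq V$, let $X_0:=S_1\cap S_2\cap S_3$, and let $X_i$ consist of the vertices that lie in $S_i$ and in neither of the other two sets. We use the well-known inequality
\begin{equation}\label{eq:three}
d(X_0)+d(X_1)+d(X_2)+d(X_3)\le d(S_1)+d(S_2)+d(S_3).
\end{equation}
To verify it, note that an edge joining two different sets $X_i$ is counted twice on each side. An edge with exactly one end in $\bigcup_iX_i$ is counted once on the left and at least once on the right.

Suppose that there are distinct $v_1,v_2,v_3\in K\setminus\{a,b\}$ and sets $S_1,S_2,S_3\in\mathcal S$ with $S_i\cap\{v_1,v_2,v_3\}=\{v_i\}$. Then $X_0$ separates $a$ from $b$, so $d(X_0)\ge\lambda$. For $i\ge1$, the set $X_i$ separates $v_i$ from $b$. It therefore separates the ends of a tree edge inside $K$, so $d(X_i)\ge\frac79\lambda$. The left side of \eqref{eq:three} is thus at least $\frac{10}3\lambda$, while the right side is less than $\frac{10}3\lambda$. This is a contradiction.

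Hence the traces shatter no set of three elements. By the Sauer--Shelah lemma~\cite{Sa72}, a family with this property has at most $1+n+\binom n2$ members.

To list the traces, decide for one vertex of $K$ after another whether it lies in $S$. One minimum cut computation tells whether the decisions made so far extend to a member of $\mathcal S$. We keep only those that do, so $O(n^2)$ partial decisions survive at each of the at most $n$ levels.
\end{proof}

Let $\mathcal L$ be the following list of pairs. For each tree edge of weight $\lambda>0$, with its set $K$, and for each of its traces $Y$ with $\lambda\le f(Y)\le\frac{10}9\lambda$, the list contains $(Y,K\setminus Y)$. By Lemma~\ref{lem:count}, it has $O(n^3)$ entries and can be computed in strongly polynomial time.

\begin{lemma}\label{lem:local}
A vector $x\ge g$ satisfies $x(\delta(S))\ge f(S)$ for all $S\subseteq V$ if and only if, for each $(Y,Z)\in\mathcal L$, the capacities $x$ admit a flow of value $f(Y)$ from $Y$ to $Z$.
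\end{lemma}
\begin{proof}
Suppose that $x$ satisfies all cut constraints. Take $(Y,Z)\in\mathcal L$, and let $\lambda$, $K$ and $\mathcal S$ belong to the tree edge that produced this pair. By the max-flow min-cut theorem, we must show that $x(\delta(S))\ge f(Y)$ whenever $S\cap K=Y$. If $d(S)\ge\frac{10}9\lambda$, then $x(\delta(S))\ge d(S)\ge f(Y)$. Otherwise $S\in\mathcal S$, and Lemma~\ref{lem:trace} gives $x(\delta(S))\ge f(S)=f(Y)$.

Conversely, suppose that all the flows exist. Since $x\ge g$, it suffices to consider a set $S$ with $d(S)<f(S)$. Let $e=ab$ be the tree edge given by Lemma~\ref{lem:tree}, and let $\lambda$ be its weight. As $g$ is almost feasible,
\[
\lambda\le d(S)<f(S)\le f(S_e)\le\tfrac{10}9\lambda.
\]
In particular $\lambda>0$, and after complementing $S$ if necessary we have $S\in\mathcal S$. By Lemma~\ref{lem:trace}, its trace $Y$ has $f(Y)=f(S)$. So $(Y,K\setminus Y)\in\mathcal L$, and the flow for this pair shows that $x(\delta(S))\ge f(S)$.
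\end{proof}

Consequently, $\Local(g,u)$ amounts to one explicit linear program. Its variables are $x$, with $g\le x\le u$, and a separate flow for each pair in $\mathcal L$. It has $O(n^3m)$ variables, and all entries of its constraint matrix are $0$ or $\pm1$.

\section{Skew-supermodular requirements}\label{sec:skew}

In this section $f$ is as in Theorem~\ref{thm:skew}. An oracle call at $0$ finds the largest value of $f$, so we may again take $u$ to be finite. A call at $u$ tests feasibility. We will generate relaxations whose errors fall rapidly. Each error will be comparable to the slack of some constraint at the optimum, and the following lemma shows that these slacks have only polynomially many orders of magnitude.

\begin{lemma}\label{lem:scales}
Let $x\in P(\ell,u)$ and $s(S):=x(\delta(S))-f(S)$. Suppose that $S_1,\dots,S_k$ satisfy $f(S_i)>0$ and $s(S_i)>0$ for all $i$, and $s(S_{i+1})\ge2mn^2s(S_i)$ for all $i<k$. Then $k\le2n^3$.
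\end{lemma}
\begin{proof}
Fix a spanning forest of $G$ of maximum $x$-weight. It contains an edge of largest $x$-value from each cut $\delta(S_i)$. Assign $S_i$ to such an edge, oriented out of $S_i$. It suffices to show that at most $n^2$ sets are assigned to one oriented edge $(a,b)$.

Let $\xi$ be the $x$-value of this edge, and let $A_1,\dots,A_h$ be the sets assigned to it, in order of increasing slack. We have $0<s(A_h)\le x(\delta(A_h))\le m\xi$, and therefore $n^2s(A_j)<\xi$ for $j<h$.

Let $A$ and $B$ be any two sets that contain $a$ but not $b$. Then
\[
x(\delta(A))+x(\delta(B))\ge x(\delta(A\setminus B))+x(\delta(B\setminus A))+2\xi.
\]
Since $s\ge0$, the inequality $f(A)+f(B)\le f(A\setminus B)+f(B\setminus A)$ would force $s(A)+s(B)\ge2\xi$. Skew-supermodularity and submodularity of the cut function thus give
\begin{equation}\label{eq:lattice}
s(A)+s(B)<2\xi\quad\Longrightarrow\quad s(A\cap B)+s(A\cup B)\le s(A)+s(B).
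\end{equation}

Let $\Pi_j$ be the set of pairs $(v,w)$ such that one of $A_1,\dots,A_j$ contains $v$ but not $w$. Suppose that $\Pi_{j+1}=\Pi_j$. Then for all $v\in A_{j+1}$ and $w\notin A_{j+1}$, some $A_{vw}\in\{A_1,\dots,A_j\}$ contains $v$ but not $w$, and
\[
A_{j+1}=\bigcup_{v\in A_{j+1}}\ \bigcap_{w\notin A_{j+1}}A_{vw}.
\]
The slacks of the terms in this expression sum to at most $n^2s(A_j)<\xi$. So \eqref{eq:lattice} applies to every operation in it, and yields $s(A_{j+1})\le n^2s(A_j)$. This is a contradiction. Hence $\emptyset\ne\Pi_1\subsetneq\dots\subsetneq\Pi_h$, and $h\le n^2$.
\end{proof}

We next simplify the objective. Let $N:=m\cdot m!+1$. The algorithm of Frank and Tardos~\cite{FT87} finds, in strongly polynomial time, a short integer vector $c'$ such that $c'\cdot v$ and $c\cdot v$ have the same sign for all $v\in\Z^E$ with $\|v\|_1<N$. We replace $c$ by $N^mc'+(1,N,\dots,N^{m-1})$. This preserves all non-zero signs and makes $c\cdot v\ne0$ for all such $v\ne0$.

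Let $Q$ be any non-empty polytope in $\R^E$ with a $\{0,\pm1\}$ constraint matrix. Its one-dimensional faces have integer directions $v$ with $\|v\|_1<N$. Hence the new $c$ has a unique minimizer $x_Q$ over $Q$, which is also optimal for the original objective. For $y\in Q$, the vector $y-x_Q$ is a non-negative combination of such directions with $c\cdot v\ge1$, so
\begin{equation}\label{eq:sharp}
\|y-x_Q\|\le N\,c\cdot(y-x_Q).
\end{equation}

Let $x^*$ be the optimum of \eqref{eq:lp}. A \emph{relaxation} is a polytope $Q$ given by $\ell\le x\le u$ and an explicit list of cut constraints with $f(S)>0$. Its \emph{error} is
$t_Q:=\max_S\{f(S)-x_Q(\delta(S))\}$. We have
\begin{equation}\label{eq:error}
t_Q/m\le\|x_Q-x^*\|\le Nt_Q.
\end{equation}
The first inequality holds because $x^*$ is feasible. For the second, lower each right-hand side of \eqref{eq:lp} just enough to make $x_Q$ feasible. Then $x_Q$ is optimal for the resulting program, and Lemma~\ref{lem:sens} applies.

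\begin{lemma}\label{lem:refine}
Given a short integer $H\ge2$ and a relaxation $Q$ of polynomial size with $t_Q>0$, we can find in strongly polynomial time a relaxation $Q'$ with $t_{Q'}\le t_Q/H$. Its number of constraints is polynomial in $m$ and $\log H$.
\end{lemma}
\begin{proof}
We use the central-cut Ellipsoid method~\cite[Theorem~3.2.1]{GLS88} in the following form. Given $r>\gamma>0$, it proposes rational points $y_1,y_2,\dots$ and receives for each a non-zero integer vector $a_i$. After a time polynomial in $m$ and the lengths of $r$, $\gamma$ and the longest answer, the set
\[
\{y:\ \|y\|\le r,\ \ a_i\cdot y\ge a_i\cdot y_i\ \text{ for all } i\}
\]
contains no cube of radius $\gamma$.

Write $t=t_Q$, and put $\Gamma:=\|c\|_1(N(2m+1)+1)$ and $\sigma:=1/(mN\Gamma H)$. Run the method with $r=N+2$ and $\gamma=\sigma/m$, and interpret a proposal $y$ as the point $x=x_Q+ty$. Let $\hat x$ be the coordinatewise projection of $x$ onto $[\ell,u]$. We answer as follows.
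\begin{enumerate}
\item If $x$ violates a bound by more than $\sigma t$, return the normal of that bound.
\item Otherwise call the oracle at $\hat x$. If $\hat x$ violates the returned cut by more than $(m+1)\sigma t$, record this cut and return its incidence vector. Its requirement is positive, and $x$ violates it by more than $\sigma t$.
\item Otherwise return $-c$. In this case $x$ violates no constraint of \eqref{eq:lp} by more than $(2m+1)\sigma t$, so Lemma~\ref{lem:sens} gives $c\cdot x\ge c\cdot x^*-\|c\|_1N(2m+1)\sigma t$.
\end{enumerate}
The Ellipsoid method sees only short numbers, so the run is strongly polynomial. Let $Q'$ be the relaxation given by the recorded cuts.

We claim that every $z\in Q'$ with $\|z-x^*\|\le t$ has $c\cdot z\ge c\cdot x^*-\Gamma\sigma t$. Suppose not, and consider the points within distance $\sigma t/m$ of $z$. They violate no constraint of $Q'$ by more than $\sigma t$, and they cost less than every proposal of the third kind. By \eqref{eq:error}, they lie within distance $(N+2)t$ of $x_Q$. In the coordinates $y$ they form a cube of radius $\gamma$ that is consistent with all answers, which is impossible.

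Let $D:=\|x_{Q'}-x^*\|$. As $x^*\in Q'$, inequality \eqref{eq:sharp} gives $c\cdot(x^*-x_{Q'})\ge D/N$. Apply the claim to the point at distance $\min\{D,t\}$ from $x^*$ on the segment to $x_{Q'}$. We get $\min\{D,t\}\le N\Gamma\sigma t=t/(mH)$. Hence $D\le t/(mH)$, and $t_{Q'}\le mD\le t/H$.
\end{proof}

Lemma~\ref{lem:refine} uses only that the constraint matrix has entries $0$ and $\pm1$. The following example shows that this property alone cannot give Theorem~\ref{thm:skew}.

\begin{claim}\label{cl:lower}
For even $m$, consider the programs
\[
\min\{\one\cdot x:\ x\ge0,\ \ x(S)\ge b(S)\ \text{ for all }S\subseteq\{1,\dots,m\}\text{ with }|S|=m/2\}
\]
with rational $b$. Suppose that $b$ is accessed through an oracle that, given $x$, returns a set $S$ maximizing $b(S)-x(S)$, together with $b(S)$. Every deterministic algorithm that solves these programs exactly makes at least $\frac12\binom m{m/2}$ calls on some instance.
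\end{claim}
\begin{proof}
An adversary maintains a family of \emph{revealed} sets, whose values $b(S)$ are fixed, and a non-empty open set $U$ of positive vectors. For $p\in U$, let $b_p$ agree with $b$ on the revealed sets, and let $b_p(S)=p(S)$ on the others. The invariant is that, for every $p\in U$, all answers so far are correct for $b_p$, and $b(S)<p(S)$ for all revealed $S$.

Given a query $x$, choose a rational $p\in U$ such that no unrevealed set ties with another set in the value of $b_p(S)-x(S)$. This excludes only finitely many hyperplanes. Let $S$ be a maximizer. If it is unrevealed, reveal it with a rational value just below $p(S)$, so that it remains the unique maximizer. Answer with $S$, and shrink $U$ to a small neighbourhood of $p$. The new answer is correct throughout this neighbourhood. Earlier answers remain correct, since we have only lowered the value of a set that had never been returned.

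After fewer than $\frac12\binom m{m/2}$ calls, some set and its complement are both unrevealed. As $p$ is feasible for $b_p$, the optimal value for $b_p$ is then $\one\cdot p$. This value is not constant on the rational points of $U$, so no single output is correct for all of them.
\end{proof}

\section{Concluding remarks}\label{sec:end}

It remains to derive the results announced in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Test feasibility with Lemma~\ref{lem:tree}, and run Algorithm~\ref{alg:box}. Step~\ref{st:t} takes one Gomory--Hu tree. By Lemma~\ref{lem:box}, the algorithm finds an optimal solution with at most $n(R+1)=O(mn^2\log(mn))$ calls to $\Local$. For each call we set up the explicit program of Section~\ref{sec:local} and find an optimal vertex with Tardos' algorithm. The total number of arithmetic operations and evaluations of $f$ is polynomial in $n$ and $m$.

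We still have to bound the length of the numbers. All coordinates of $\ell$, $u$ and $x$ lie between $0$ and the largest initial upper bound, and $0\le t\le f_{\max}$. Consider a common denominator of these numbers. By Cramer's rule, a call to $\Local$ multiplies it by at most a subdeterminant of a $\{0,\pm1\}$-matrix of polynomial size. Every other step multiplies it by $O(m^2)$. So its length grows by an additive polynomial term in each of polynomially many steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:main}]
Apply Theorem~\ref{thm:main} with $\ell=0$, and pass the optimal solution to Claim~\ref{cl:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
Let $Q_0:=[\ell,u]$ and $H:=2mn^2(mN)^2$. For $j=0,1,\dots$, compute $x_j:=x_{Q_j}$ with Tardos' algorithm and $t_j:=t_{Q_j}$ with the oracle. If $t_j=0$, then $x_j$ is optimal for \eqref{eq:lp}. Otherwise obtain $Q_{j+1}$ from Lemma~\ref{lem:refine}. Each $x_j$ is a vertex of a subsystem of \eqref{eq:lp}, so all numbers have polynomial length.

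To bound the number of iterations, suppose that $t_j>0$. Choose $m$ linearly independent constraints of $Q_j$ that are tight at $x_j$, and let $B$ be their matrix. Their slacks at $x^*$ form the vector $B(x^*-x_j)\ge0$. Let $s_j$ be its largest entry. The absolute row sums of $B$ are at most $m$, and those of $B^{-1}$ are at most $N$. With \eqref{eq:error} this gives
\[
\frac{t_j}{mN}\le s_j\le mNt_j.
\]
Since $t_{j+1}\le t_j/H$, we have $s_j\ge2mn^2s_{j+1}>0$ whenever $t_{j+1}>0$. The constraints attaining the values $s_j$ are therefore distinct. At most $2m$ of them are bounds. By Lemma~\ref{lem:scales}, applied at $x^*$ in reverse order, at most $2n^3$ of them are cut constraints. So the algorithm stops after $O(m+n^3)$ iterations.
\end{proof}

Two questions remain. Our algorithms rely on general LP solvers, and it would be interesting to solve \eqref{eq:lp} exactly by combinatorial means. In particular, the problem of Williamson and Shmoys~\cite{WS11} that motivated~\cite{FKPS}, to find a primal-dual $2$-approximation for \eqref{eq:ip}, is not settled here. Second, the number $R$ of steps per phase comes from the crude estimates in Lemma~\ref{lem:cost}. We do not know whether a nearly linear number of local problems suffices in total.

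\end{document}
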